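# Can DP-SGD Do Better Than Freezing Coordinates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking gradients before clipping lets DP-SGD concentrate its privacy budget on fewer coordinates. We ask whether some other per-example transformation would use that budget better. For coordinatewise bounded gradients in high dimension, the answer is no. For every distribution of gradient entries, progressively freezing coordinates is asymptotically minimax optimal, including the constant, among algorithms built from Gaussian-noised sums. Competing algorithms may be nonlinear, fully adaptive and multi-epoch. The optimum is the value of a one-dimensional Brownian stopping problem, and a single algorithm attains it without knowing the distribution. Consequently, masking improves on optimally denoised dense gradients exactly when the distribution of entries is not Gaussian. We also determine the exact limiting probability of finding one weakly biased coordinate.

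## 1 Introduction

DP-SGD [1] clips per-example gradients, sums them and adds Gaussian noise. The noise energy grows with the dimension $d$, even if a few coordinates carry most of the gradient. Zhang and Xie [2] exploit such concentration with TP-TopK. A dense private warm-up ranks the coordinates, and a second phase masks each gradient to the best $k$ before clipping. They assess a support by the gradient energy it discards and by the squared error of the resulting update.

It is not known how small these two quantities can be. The mask could change many times. It could also be replaced by a projection, a preconditioner, a sketch or a nonlinear map, chosen afresh after each release. We therefore ask:

> Given the distribution of the gradient's entries and a privacy budget, what is the best that any such variant of DP-SGD can do, and are masks enough to do it?

As in the support analysis of [2], we hold the gradient fixed. Our contributions are the following.

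- **Masks are enough.** On data with independent sign entries, every noisy-sum algorithm acts on a typical coordinate like a stopping rule for Brownian motion (Theorem 5.2). Stopping rules can be implemented by nested masks.
- **The exact optimum.** Our algorithm, SeqFreeze, attains the optimal discarded energy or the optimal update error, with the cost of finding the support included (Theorem 5.3).
- **When masks help.** They strictly reduce the update error if and only if the distribution of entries is not Gaussian (Theorem 6.1). At signal strength $s$, the optimal excess discarded energy is $\Theta(s^{-4})$, against $\Omega(s^{-2})$ for a dense warm-up (Proposition 6.3).
- **A sharp constant for selection.** A single coordinate of standardized size $b$ can be found with limiting probability $1-e^{-b^2/2}$, and no more (Theorem 6.4).

## 2 Related Work

**Sparse private training and selection.** Zhu and Blaschko [3] use random masks, and Zhang and Xie [2] learn one. Neither proves optimality against other gradient transformations. Unrestricted private algorithms can select coordinates with only logarithmic dependence on $d$ [4], and Gu and Cai [5] study support recovery in that setting. Our lower bounds do not apply to unrestricted algorithms.

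**Lower bounds for aggregation.** Cheu and Ullman [6] prove an $\Omega(\sqrt d)$ sample bound for selection under pan-privacy and robust shuffle privacy. The closest work is by Asi, Feldman, Nelson, Nguyen, Talwar and Zhou [7], who prove a bound of this order for adaptive Gaussian aggregation. They distribute the noise among users, following [8], and apply information-complexity methods from [9, 10]. Our proof begins with their reduction. The new step is a time change that identifies the limiting experiment. It gives exact values for every distribution of entries, and shows which algorithms attain them. Acharya et al. [11] obtain related order-level benefits of adaptivity under local constraints.

**Sequential analysis.** Progressive elimination of coordinates is familiar in adaptive sensing [12, 13], and [14] gives lower bounds for arbitrary adaptive linear measurements. Brownian noise reduction appears in private data analysis in [15]. The stopping problems we reach are classical [16, 17, 18], and Section 6 uses standard tools for them. Our contribution is to show that they govern nonlinear private queries on reused data.

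## 3 Our Method

### 3.1 Problem Setting

Let $D=(g_1,\dots,g_N)$ be the per-example gradients at a checkpoint, with $g_i\in[-1,1]^d$ and mean $G$. Neighboring datasets differ by adding or removing one example.

Fix $\mu>0$. One dense release with clipping norm $\sqrt d$ and noise multiplier $1/\mu$ satisfies $(\alpha,\alpha\mu^2/2)$-Rényi differential privacy (RDP) for all $\alpha>1$. Define
$$
\nu=\frac{\sqrt d}{N\mu},\qquad u=\frac G\nu,\qquad Q_D=\frac1d\sum_{p=1}^d\delta_{u_p}.
$$
Here $\nu$ is the noise level of that release on each coordinate of $G$. We call $Q_D$ the *profile* of $D$. We write $P_A$ for a coordinate projection and $[x]_K$ for the scalar $x$ clipped to $[-K,K]$.

An algorithm outputs $a\in\mathbb R^d$ with at most $k$ nonzero entries. Its risk is $d^{-1}\sum_p\mathbb E\,e(u_p,a_p)^2$. We consider two tasks.

- **Update:** $e(u,a)=u-a$. The risk is $\mathbb E\|\nu a-G\|_2^2/(d\nu^2)$.
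- **Support:** $a$ is the indicator of a set $A$, and $e(u,a)=u(1-a)$. The risk is $\mathbb E\|P_{\bar A}G\|_2^2/(d\nu^2)$.

**Definition 3.1 (Noisy-sum algorithm).** The algorithm runs for finitely many rounds. In round $t$, its random coins and earlier observations determine a batch $\mathcal B_t$ and uniformly bounded maps $\phi_{t,i}$ into a Euclidean space. It observes
$$
y_t=\sum_{i\in\mathcal B_t}\phi_{t,i}(g_i)+z_t,\qquad z_t\sim\mathcal N(0,I).
$$
Its output is a function of its coins and observations. Its *load* is
$$
W=\sup_D\ \mathbb E\sum_t|\mathcal B_t|\sum_{i\in\mathcal B_t}\|\phi_{t,i}(g_i)\|_2^2,
$$
where the supremum is over datasets of size $N$.

Section 4 bounds the load by the privacy budget.

**Definition 3.2 (Stopping rule).** A *rule* consists of a standard Brownian motion $Y$ on a filtered probability space $(\Omega,(\mathcal G_t),\mathbb P_0)$, a bounded stopping time $\tau$, and a $\mathcal G_\tau$-measurable decision $a$. Its law under drift $u$ is given on $\mathcal G_\tau$ by
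$$
d\mathbb P_u=\exp(uY_\tau-u^2\tau/2)\,d\mathbb P_0 .
$$
A rule is *Markov with step $h$* if it acts only at times $jh$, using only $(j,Y_{jh})$ and fresh randomness.

With drift $U\sim Q$, define
$$
V(Q,\rho)=\inf\big\{\mathbb E\,e(U,a)^2:\ \mathbb E\tau\le1,\ \Pr(a\ne0)\le\rho\big\}. \tag{1}
$$
We denote this value by $\mathcal E(Q,\rho)$ for the update task and by $\mathcal L(Q,\rho)$ for the support task, where $a\in\{0,1\}$.

Requiring $\tau\equiv1$ defines $\mathcal E_{\rm dense}$ and $\mathcal L_{\rm dense}$. For entries drawn independently from $Q$, these bound the risk of any post-processing of the dense release from below. They also cover repeated dense releases of the fixed gradient with the same total budget, because their weighted sum is sufficient.

### 3.2 Sequential Freezing

Our only access to the data is a full-batch step that masks before clipping:
$$
\operatorname{Step}(A,h)=\frac{h\mu}{\sqrt d}\sum_i\operatorname{clip}_{\sqrt{|A|}}(P_Ag_i)+\sqrt h\,P_Az,\qquad z\sim\mathcal N(0,I_d).
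$$
Here $\operatorname{clip}_C$ is Euclidean clipping to norm $C$. It is inactive on our data. Each $p\in A$ therefore receives a Brownian increment of duration $h$ and drift $u_p$.

**Algorithm 1: SeqFreeze.** Let $d\ge3$ and $J=\lceil\log d\rceil$. Keep a running total of $h|A|$ over calls to Step. If a call would take the total above $d$, return $0$ instead.

*Phase 1: estimate the profile.*

1. Draw a uniformly random set $A_0$ of $\lceil\sqrt d\rceil$ coordinates. Let $\hat Q$ be the empirical law of the entries of $d^{-1/4}\operatorname{Step}(A_0,d^{1/4})$ on $A_0$, rounded to multiples of $1/d$.
2. Consider Markov rules with step $1/J$, $\tau\le J$ and $|a|\le J$ that satisfy, under $\hat Q$,
$$\mathbb E\tau\le1-1/J,\qquad \Pr(a\ne0)\le(1-1/J)k/d.$$
Choose one that minimizes $\mathbb E\,e([U]_J,a)^2$ under $\hat Q$ to within $1/J$.

*Phase 2: freeze coordinates.*

3. Set $A\leftarrow\{1,\dots,d\}$ and $Y\leftarrow0$.
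4. For $j=0,\dots,J^2$, apply the rule independently at state $(j,Y_p)$ to each $p\in A$. Where it stops, record $a_p$ and remove $p$ from $A$. Then add $\operatorname{Step}(A,1/J)$ to $Y$.
5. Return $a$ if it has at most $k$ nonzero entries, and $0$ otherwise.

Freezing means that a coordinate is no longer measured. It can happen because the coordinate is clearly large, as well as because it is clearly small.

## 4 Privacy Analysis

**Theorem 4.1 (Privacy of freezing schedules).** Any adaptive sequence of calls to Step with $\sum h|A|\le d$ on every run is $(\alpha,\alpha\mu^2/2)$-RDP for every $\alpha>1$, and has load at most $N^2\mu^2$. This includes SeqFreeze, and holds even for gradients outside $[-1,1]^d$.

**Lemma 4.2 (Privacy budgets bound the load).**

(a) Suppose round $t$ uses Poisson sampling at rate $q_t\ge B/N$, with $\|\phi_{t,i}\|_2\le1/\sigma_t$, where $(q_t,\sigma_t)$ is chosen before sampling. Suppose the subsampled Gaussian RDP costs at some order $\alpha>1$ always sum to at most $\alpha\mu^2/2$. Then $W\le(1+1/B)N^2\mu^2$.

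(b) If $\sum_t\|\phi_{t,i}(g_i)\|_2^2\le\mu^2$ for every example on every run, then $W\le N^2\mu^2$.

Part (a) covers the RDP accounting of TP-TopK. Part (b) covers individual accounting and correlated-noise mechanisms without amplification. Both results are proved in Appendix A.

## 5 Optimality Analysis

### 5.1 Setup and Assumption

**Assumption 5.1 (High-dimensional regime).** The parameter $\mu$ is fixed, $d\to\infty$, $k/d\to\rho\in(0,1]$, and $\sqrt d\ll N\ll d$.

In this regime, privacy noise is small relative to one example's gradient and large relative to sampling noise. A sequence of datasets has *limiting profile* $Q$ if $Q_D\to Q$ in quadratic Wasserstein distance.

A sequence of noisy-sum algorithms is *admissible* if $W\le(1+o(1))N^2\mu^2$. This includes the algorithms of Lemma 4.2(a) whenever $B\to\infty$.

### 5.2 Masks Attain the Optimum

The first result is nonasymptotic and does not need Assumption 5.1.

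**Theorem 5.2 (Reduction to a stopping rule).** Let $Q$ be supported on $[-R,R]$, with $\epsilon=R\nu\le1/2$. Draw $U_1,\dots,U_d$ independently from $Q$. Given these, draw independent signs $g_{ip}$ with means $\nu U_p$.

Consider any noisy-sum algorithm with load $W$ and output $a\in\mathbb R^d$, and let $p$ be an independent uniform coordinate. Put
$$
\Lambda=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\frac{W}{N^2\mu^2},\qquad \zeta=R\epsilon\sqrt\Lambda .
$$
For every $H>0$ there is a rule $(\tau,a')$ with $\tau\le H$ such that, under $U\sim Q$,
$$
\mathbb E\tau\le\Lambda+H\zeta,\qquad
\operatorname{TV}\big(\operatorname{law}(U,a'),\operatorname{law}(U_p,a_p)\big)\le\zeta+\frac\Lambda H .
$$
If $a$ is binary, so is $a'$.

*Proof sketch.* Let each example add its own share of the noise, continuously in time. The likelihood of $U_p$ then factors over examples and is nearly the stochastic exponential of one martingale. Run on its own quadratic variation, that martingale is a Brownian motion. An information bound controls the sum of these clocks over all coordinates. The full proof is in Appendix B.1.

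**Theorem 5.3 (Exact optimum for every profile).** Suppose Assumption 5.1 holds and $Q$ has a finite second moment. For either task:

(i) On every sequence of datasets with limiting profile $Q$, SeqFreeze has $\limsup\text{risk}\le V(Q,\rho)$.

(ii) For every admissible sequence of algorithms, some sequence of datasets with limiting profile $Q$ has $\liminf\text{risk}\ge V(Q,\rho)$. This holds even if the algorithms know $Q$.

The proof is in Appendices B.2 and B.3.

For the loss $\frac12\|\theta-g_i\|_2^2$, the excess empirical risk is $\frac12\|\theta-G\|_2^2$, and every per-example gradient is a function of $g_i$ and $\theta$. For this loss, Theorem 5.3 therefore gives the optimal final error of an entire training run.

## 6 Support-Quality Analysis

We now evaluate (1) in several cases. The proofs are in Appendix C.

**Theorem 6.1 (When masking helps).** Let $Q$ have a finite fourth moment. Then $\mathcal E(Q,1)=\mathcal E_{\rm dense}(Q,1)$ if $Q$ is Gaussian or a point mass. In every other case, $\mathcal E(Q,1)<\mathcal E_{\rm dense}(Q,1)$.

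Thus sparsity is not necessary for masking to help. For a Gaussian profile, however, no admissible transformation improves on dense measurement in the minimax sense.

Write $\operatorname{kl}$ for binary relative entropy.

**Proposition 6.2 (Two-level profiles).** Let $Q=(1-\pi)\delta_0+\pi\delta_b$, with $b>0$ and $0<\pi,\rho<1$. The optimal captured fraction $1-\mathcal L(Q,\rho)/(\pi b^2)$ is the supremum of $c$ over $0<r\le c<1$ satisfying
$$
(1-\pi)r+\pi c\le\rho,\qquad
(1-\pi)\operatorname{kl}(r\|c)+\pi\operatorname{kl}(c\|r)\le b^2/2 .
$$
As $\rho=\pi\to0$ with $b$ fixed, it tends to $1-e^{-b^2/2}$. The best dense captured fraction tends to $0$.

**Proposition 6.3 (Strong signals).** Let $U$ have a bounded, compactly supported density that is continuous and positive at some $\theta>0$. Put $\rho=\Pr(|U|>\theta)$, let $Q_s$ be the law of $sU$, and let $\mathcal L_\infty=\mathbb E[U^2;|U|\le\theta]$ be the nonprivate optimum. As $s\to\infty$,
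$$
\frac{\mathcal L(Q_s,\rho)}{s^2}-\mathcal L_\infty=\Theta(s^{-4}),\qquad
\frac{\mathcal L_{\rm dense}(Q_s,\rho)}{s^2}-\mathcal L_\infty=\Omega(s^{-2}).
$$

For a fixed mean gradient, $s$ is proportional to $N\mu$. The limit in $s$ is taken after the limit in $d$.

**Theorem 6.4 (One planted coordinate).** Fix $b,\mu>0$ and suppose $\sqrt d\ll N\ll d/\log d$. Choose one coordinate uniformly. Draw independent signs with mean $b\nu$ in that coordinate and mean zero elsewhere. The best limiting probability with which admissible algorithms identify the coordinate is $1-e^{-b^2/2}$. A freezing schedule attains it.

The bound in [7] gives the order $N=\Omega(\sqrt d/\mu)$ for a fully biased coordinate. Theorem 6.4 gives the whole success curve when the bias tends to zero. We do not determine the constant at full bias.

## 7 Conclusion and Discussion

For a given profile, nested masks are asymptotically as good as any other use of Gaussian-noised sums. Choosing the warm-up length and the budget split becomes part of the stopping problem (1).

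The result has limitations. It is minimax within each profile, so datasets with further structure, such as low rank, may allow better methods. The bound $|g_{ip}|\le1$ is what lets the clipping norm shrink with the mask. Sampling schemes and accountants outside Lemma 4.2 are covered only through their load. Finally, we do not analyze general training trajectories or the running time of the rule selection, and we report no experiments.

## A Proofs for Privacy Analysis

**Proof of Theorem 4.1.** A call to Step has sensitivity $h\mu\sqrt{|A|/d}$ and noise standard deviation $\sqrt h$. Its RDP cost is therefore $\varepsilon_t=\alpha\mu^2h|A|/(2d)$.

We use the filter argument of Feldman and Zrnic [19]. Let $L_t$ be the likelihood ratio of the transcript under $D$ to that under a neighbor $D'$. Under $D'$, the process
$$L_t^\alpha\exp\Big(-(\alpha-1)\sum_{j\le t}\varepsilon_j\Big)$$
is a supermartingale starting at $1$. Since $\sum_t\varepsilon_t\le\alpha\mu^2/2$, the RDP bound follows.

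After normalizing the noise, each example contributes squared norm at most $\mu^2h|A|/d$ to a call. This gives the load bound. ∎

**Proof of Lemma 4.2.** The cost of one round is at least $D_\alpha(P\|\mathcal N(0,1))$, where $P=(1-q)\mathcal N(0,1)+q\mathcal N(1/\sigma,1)$. Jensen's and Hölder's inequalities give
$$
e^{\lambda q/\sigma+\lambda^2/2}\le\mathbb E_Pe^{\lambda z}
\le\exp\Big(\frac{\alpha-1}{\alpha}D_\alpha+\frac{\alpha\lambda^2}{2(\alpha-1)}\Big).
$$
Taking $\lambda=(\alpha-1)q/\sigma$ yields $D_\alpha\ge\alpha q^2/(2\sigma^2)$. Hence $\sum_tq_t^2/\sigma_t^2\le\mu^2$.

Given the past, $\mathbb E|\mathcal B_t|^2\le(1+1/B)(Nq_t)^2$. This proves (a). Part (b) follows from $|\mathcal B_t|\le N$. ∎

## B Proofs for Optimality Analysis

### B.1 Proof of Theorem 5.2

*Step 1: Split the noise.* Let $T$ be the number of rounds. For $s\in(t-1,t]$, put
$$v_i(s,x)=\sqrt{|\mathcal B_t|}\,\phi_{t,i}(x)\mathbf 1\{i\in\mathcal B_t\}.$$
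Example $i$ emits the path $dZ_i=v_i(s,g_i)\,ds+d\beta_i$, where the $\beta_i$ are independent vector Brownian motions. Give the algorithm
$$
y_t=|\mathcal B_t|^{-1/2}\sum_{i\in\mathcal B_t}\big(Z_i(t)-Z_i(t-1)\big).
$$
For an empty batch, generate $y_t$ from extra coins. This reproduces the law of the algorithm.

Let $\Pi$ consist of the coins and all the paths. Take as reference measure the one under which the paths are independent Brownian motions, independent of the coins. By Girsanov's theorem, the density of $\Pi$ up to time $s$, given the data, is
$$
\prod_i\ell_i(s,g_i),\qquad
\ell_i(s,x)=\exp\Big(\int_0^sv_i(r,x)\cdot dZ_i(r)-\frac12\int_0^s\|v_i(r,x)\|_2^2\,dr\Big). \tag{2}
$$

*Step 2: Bound the information.* Fix the vector $\mathbf U=(U_1,\dots,U_d)$. Given the data, the relative entropy of $\Pi$ from the reference measure is
$$\tfrac12\,\mathbb E\sum_i\int_0^T\|v_i\|_2^2\,ds\le W/2.$$
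The entries $g_{ip}$ are independent given $\mathbf U$, so $\sum_{i,p}I(g_{ip};\Pi)\le I(D;\Pi)\le W/2$.

By Pinsker's inequality, sign distributions with means $x$ and $y$ have relative entropy at least $(x-y)^2/2$. Thus, for every fixed $\mathbf U$,
$$
\sum_{i,p}\mathbb E\big(\mathbb E[g_{ip}\mid\Pi]-\nu U_p\big)^2\le W. \tag{3}
$$

*Step 3: Isolate one coordinate.* Let $(\mathcal F_s)$ be the augmented filtration of the paths, with the coins, the random index $p$ and $(U_q)_{q\ne p}$ included in $\mathcal F_0$. Let $\mathsf P_u$ denote the law given $U_p=u$. Define
$$
m_i(s)=\mathsf E_0[g_{ip}\mid\mathcal F_s],\qquad M=\nu\sum_im_i .
$$
By (2), the rows are conditionally independent given $\mathcal F_s$. Each $m_i$ is a ratio of finite linear combinations of the $\ell_i(s,x)$. It is therefore a continuous bounded $\mathsf P_0$-martingale, starting at zero, whose martingale part is driven only by the $i$th path.

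Write $\langle\cdot\rangle$ for quadratic variation. Then $\langle m_i,m_j\rangle=0$ for $i\ne j$, and $\langle M\rangle=\nu^2\sum_i\langle m_i\rangle$.

Changing $U_p$ from $0$ to $u$ multiplies the probability of a row $x$ by $1+u\nu x_p$. Conditional independence gives
$$
\frac{d\mathsf P_u}{d\mathsf P_0}\Big|_{\mathcal F_s}=\prod_i\big(1+u\nu m_i(s)\big). \tag{4}
$$
These measures are equivalent, so quadratic variations agree under all of them.

*Step 4: Bound the clock.* Under $\mathsf P_u$, the posterior mean of $g_{ip}$ is
$$m_i^u=\frac{m_i+u\nu}{1+u\nu m_i}.$$
As a function of $m_i\in[-1,1]$, this has derivative at least $(1-\epsilon)/(1+\epsilon)$. Since $m_i^u$ is a bounded $\mathsf P_u$-martingale,
$$
\mathsf E_u\langle m_i\rangle_T\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\mathsf E_u\big(m_i^u(T)-u\nu\big)^2 .
$$
Sum over $i$ and average over $u\sim Q$. The index $p$ is uniform and $\nu^2/d=1/(N\mu)^2$, so (3) gives
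$$
\int\mathsf E_u\langle M\rangle_T\,dQ(u)\le\Lambda. \tag{5}
$$

*Step 5: Replace the likelihood.* Since $M$ is bounded,
$$d\tilde{\mathsf P}_u=\exp\big(uM_T-u^2\langle M\rangle_T/2\big)\,d\mathsf P_0$$
defines a probability measure. Its density is the stochastic exponential of $\sum_i\int u\nu\,dm_i$. The density (4) is the stochastic exponential of $\sum_i\int u\nu(1+u\nu m_i)^{-1}dm_i$. Girsanov's formula therefore gives, on $\mathcal F_T$,
$$
\operatorname{KL}(\mathsf P_u\|\tilde{\mathsf P}_u)
=\frac12\mathsf E_u\sum_i\int_0^T\Big(\frac{u\nu}{1+u\nu m_i}-u\nu\Big)^2d\langle m_i\rangle
\le2R^2\epsilon^2\,\mathsf E_u\langle M\rangle_T .
$$
By (5) and Pinsker's inequality,
$$
\int\operatorname{TV}(\mathsf P_u,\tilde{\mathsf P}_u)\,dQ(u)\le\zeta. \tag{6}
$$

*Step 6: Change time.* Continue $M$ after time $T$ by an independent Brownian motion, and let $\kappa(t)=\inf\{s:\langle M\rangle_s>t\}$. The Dambis–Dubins–Schwarz theorem [20, Theorem 3.4.6] states that $Y_t=M_{\kappa(t)}$ is a $\mathsf P_0$-Brownian motion in the filtration $\mathcal G_t=\mathcal F_{\kappa(t)}$, with $M_s=Y_{\langle M\rangle_s}$.

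Put $\tau_0=\langle M\rangle_T$. Since $\{\tau_0\le t\}=\{T\le\kappa(t)\}$, this is a $\mathcal G$-stopping time and $\mathcal F_T\subseteq\mathcal G_{\tau_0}$. Hence
$$\tau=\min(\tau_0,H),\qquad a'=a_p\mathbf 1\{\tau_0\le H\}$$
is a rule. By optional stopping, its law under drift $u$ is its law under $\tilde{\mathsf P}_u$.

Under the original measures, (5) gives $\mathbb E\tau\le\Lambda$ and $\Pr(a'\ne a_p)\le\Lambda/H$. The pair $(\tau,a')$ is $\mathcal F_T$-measurable, so (6) yields both claims. ∎

### B.2 Proof of Theorem 5.3(ii)

*Step 1: Obtain feasible rules.* Choose $R\to\infty$ with $R^3\nu\to0$. Apply Theorem 5.2 to the law of $[U]_R$, with $H=R$. Then $\Lambda\le1+o(1)$ and $H\zeta\to0$.

Running the resulting rule under $Q$ changes its law by at most $\Pr(|U|>R)=o(1/R)$. It therefore has $\mathbb E\tau\le1+o(1)$ and $\Pr(a'\ne0)\le\rho+o(1)$. With a suitable probability $o(1)$, stop at once and output zero. The rule is now feasible for (1), and the law of $(U,a')$ remains within $o(1)$ of that of $(U_p,a_p)$.

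*Step 2: Compare losses.* For fixed $K\ge1$, let $\ell_K(u,a)=e([u]_K,[a]_K)^2$. This function is bounded, Lipschitz in $u$, and at most $e(u,a)^2$. Clipping the decision preserves feasibility, so the triangle inequality gives
$$
\mathbb E\ell_K(U,a')\ge\Big(\sqrt{V(Q,\rho)}-\|U-[U]_K\|_{L^2}\Big)_+^2 .
$$
Moreover, $\mathbb E(u_p-U_p)^2\le1/(N\nu^2)=N\mu^2/d\to0$. The same lower bound therefore holds for $\liminf\mathbb E\ell_K(u_p,a_p)$.

*Step 3: Choose datasets.* By the law of large numbers and the last variance bound, $Q_D\to Q$ in probability in quadratic Wasserstein distance. Choose shrinking neighborhoods of $Q$ that contain $Q_D$ with probability tending to one. Restricting to them changes $\mathbb E\ell_K$ by $o(1)$.

The supremum of the risk over datasets in these neighborhoods thus satisfies the bound of Step 2 for every $K$. Let $K\to\infty$ and select datasets approaching the supremum. ∎

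### B.3 Proof of Theorem 5.3(i)

*Step 1: Markov rules suffice.* Rounding $\tau$ up to a multiple of $h$ adds at most $h$ to it and preserves the law of $a$.

At state $(j,y)$, draw the action, either to continue or to stop with a decision, from its $\mathbb P_0$-conditional law given $\tau\ge jh$ and $Y_{jh}=y$. The next increment is independent of $\mathcal G_{jh}$. By induction on $j$, this Markov rule has the same $\mathbb P_0$-law of $(\tau,Y_\tau,a)$ as the rounded rule. The likelihood ratio depends only on $(\tau,Y_\tau)$, so the laws agree under every drift.

*Step 2: Phase 1 is accurate.* Let $\operatorname{BL}$ be the distance defined by test functions that are bounded by $1$ and $1$-Lipschitz. Noise and rounding contribute $O(d^{-1/8})$ to $\mathbb E\operatorname{BL}(\hat Q,Q_D)$.

To bound the sampling error, clip the entries at $K$. This costs $O(K^{-2})$, since the second moments are bounded. At each point, the sampled distribution function has variance at most $1/(4\sqrt d)$. Integrating its expected error over $[-K,K]$ costs $O(Kd^{-1/4})$. Taking $K=d^{1/8}$ and applying Markov's inequality gives
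$$
\operatorname{BL}(\hat Q,Q_D)\le d^{-1/16}\quad\text{with probability }1-O(d^{-1/16}). \tag{7}
$$

For a rule with $\tau\le J$, Pinsker's inequality gives $\operatorname{TV}(\mathbb P_u,\mathbb P_{u'})\le\sqrt J|u-u'|/2$. When also $|a|\le J$, the functions
$$\mathbb E_u\tau,\qquad \mathbb P_u(a\ne0),\qquad \mathbb E_ue([u]_J,a)^2$$
have suprema and Lipschitz constants $O(J^3)$. On the event (7), their integrals under $\hat Q$ and $Q_D$ differ by $o(1/J)$, uniformly over these rules.

*Step 3: A good rule is available.* Fix $\eta\in(0,1)$ and take a feasible rule within $\eta$ of (1). Clip its decision at a large constant, and with probability $\eta$ stop at once and output zero. Under $Q$, the modified rule has
$$\mathbb E\tau\le1-\eta,\qquad \Pr(a\ne0)\le(1-\eta)\rho,\qquad \text{risk}\le V(Q,\rho)+O(\eta).$$
By Steps 1 and 2, its Markov version is eligible in line 2 for large $d$, on the event (7).

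Its risk at drift $u$ is continuous in $u$ and grows at most quadratically. Its risk under $Q_D$ thus converges to its risk under $Q$. Uniform integrability also gives
$$
\|u-[u]_J\|_{L^2(Q_D)}\to0. \tag{8}
$$
The selected rule therefore has clipped risk at most $V(Q,\rho)+O(\eta)+o(1)$ under $Q_D$.

*Step 4: Failures are negligible.* Condition on Phase 1 and the event (7), and run Phase 2 without its two safeguards. The coordinates are independent. Their total duration has mean at most $d(1-1/J)+o(d/J)$ and variance at most $dJ^2$. Phase 1 costs only $O(d^{3/4})$. The number of nonzero decisions has mean at most $k(1-1/J)+o(d/J)$ and variance at most $d$.

By Chebyshev's inequality, a safeguard is triggered with probability $O(J^4/d)$. The clipped loss is at most $4J^2$, so this event and the failure of (7) contribute $o(1)$. Remove the clipping by (8) and let $\eta\to0$. ∎

## C Proofs for Support-Quality Analysis

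### C.1 Proof of Theorem 6.1

At stopping, the posterior of $U$ is proportional to $e^{uY_\tau-u^2\tau/2}\,dQ(u)$. If $Q$ is Gaussian with variance $v\ge0$, the posterior variance is $v/(1+v\tau)$. This is convex and nonincreasing in $\tau$, so $\tau\equiv1$ is optimal.

In general, let $\Psi(t,y)=\operatorname{Var}(U\mid Y_t=y)$. The posterior mean has quadratic variation $\int\Psi(t,Y_t)^2dt$, by the standard filtering equation [18]. For a bounded stopping time of $Y$, the risk of the posterior mean is consequently
$$
\operatorname{Var}U-\mathbb E\int_0^\tau\Psi(t,Y_t)^2\,dt. \tag{9}
$$

We have $\Psi(1,y)=\partial_y^2\log\int e^{uy-u^2/2}\,dQ(u)$. If this is constant, the normalized measure $e^{-u^2/2}dQ$ has a quadratic cumulant generating function. Then $Q$ is Gaussian or a point mass.

Otherwise, choose disjoint bounded intervals $I_-$ and $I_+$ with $\sup_{I_-}\Psi(1,\cdot)<\inf_{I_+}\Psi(1,\cdot)$. Shrink them to have equal probability under $Y_1$, and then shrink $I_+$ slightly more. We obtain
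$$
\Pr(Y_1\in I_+)<\Pr(Y_1\in I_-),\qquad
\Delta:=\mathbb E\big[\Psi(1,Y_1)^2(\mathbf 1_{I_+}-\mathbf 1_{I_-})(Y_1)\big]>0 .
$$
Set $\tau_h=1+h(\mathbf 1_{I_+}-\mathbf 1_{I_-})(Y_{1-h})$. This is a stopping time, and $\mathbb E\tau_h\le1$ for small $h$.

The variables $\Psi(t,Y_t)^2\le\mathbb E[U^4\mid Y_t]$ are uniformly integrable and continuous in $t>0$. By (9), $\tau_h$ improves on the dense risk by $h\Delta+o(h)$. ∎

### C.2 Proof of Proposition 6.2

Put $r=\mathbb P_0(a=1)$ and $c=\mathbb P_b(a=1)$. Data processing gives Wald's inequalities
$$
\tfrac{b^2}2\,\mathbb E_0\tau\ge\operatorname{kl}(r\|c),\qquad
\tfrac{b^2}2\,\mathbb E_b\tau\ge\operatorname{kl}(c\|r).
$$
Rules with $r>c$ do no better than a random decision. For $r<c$, stop when $e^{bY_t-b^2t/2}$ reaches $c/r$ or $(1-c)/(1-r)$. This sequential probability ratio test has acceptance probabilities $r$ and $c$, and attains both equalities [17]. Truncating it, with decision zero, gives bounded rules approaching the same performance.

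When $\rho=\pi\to0$, feasibility forces $r\to0$, and $\operatorname{kl}(r\|c)\to-\log(1-c)$. This gives the upper limit. For fixed $c<1-e^{-b^2/2}$, take $r=\pi(1-c)/(1-\pi)$. Then $\pi\operatorname{kl}(c\|r)\to0$, which gives the matching lower limit.

For a dense rule, the Neyman–Pearson lemma gives $c\le\Phi(b+\Phi^{-1}(r))\to0$, where $\Phi$ is the normal distribution function. ∎

### C.3 Proof of Proposition 6.3

By Brownian scaling, we may use drift $U$ and time budget $s^2$. With $f(u)=\mathbb P_u(a=1)$, the excess over $\mathcal L_\infty$ is
$$
\mathbb E\Big[|U^2-\theta^2|\,\big|f(U)-\mathbf 1\{|U|>\theta\}\big|\Big]+\theta^2\big(\rho-\mathbb Ef(U)\big). \tag{10}
$$

*Step 1: Lower bounds.* Differentiating the likelihood gives $f'(u)=\mathbb E_u[a(Y_\tau-u\tau)]$. Hence $f'(u)^2\le\mathbb E_u\tau$, which is the sequential Cramér–Rao bound.

The density is bounded below near $\theta$, so $\int f'^2=O(s^2)$ there. By Cauchy–Schwarz, $|f(u)-f(\theta)|\le1/4$ for $|u-\theta|\le w$, with some $w\asymp s^{-2}$. On one side of $\theta$, the error probability is then at least $1/4$ throughout an interval of length $w$. Thus (10) is $\Omega(w^2)=\Omega(s^{-4})$.

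For a dense rule, $|f'|\le s$ everywhere. The same argument applies with $w=1/(4s)$.

*Step 2: Upper bound.* Fix a center $c$ and a width $w$, and write $r=w^2t$. Stop at the first $r>0$ with
$$w\,\big||Y_t|-ct\big|\ge r^{1/4},$$
or at $r=1$. Keep the coordinate if $|Y_t|>ct$.

Put $x=(|u|-c)/w$. Then $w(|Y_t|-ct)$ differs from $xr$ by at most $\xi r^{3/8}$. Here $\xi=\sup_{0<r\le1}|\beta_r|/r^{3/8}$ for a standard Brownian motion $\beta$. The variable $\xi$ has all moments and is independent of $U$.

Before stopping, $|x|r\le(1+\xi)r^{1/4}$. Therefore
$$w^2\tau\le\min\big\{1,((1+\xi)/|x|)^{4/3}\big\}.$$
Integrating against the bounded density gives $\mathbb E\tau=O(1/w)$, uniformly in $c$.

A decision different from $\mathbf 1\{|u|>c\}$ requires either $\xi\ge|x|$, or
$$\xi r^{3/8}\ge r^{1/4}+|x|r\ge|x|^{1/6}r^{3/8}.$$
In both cases $|x|\le(1+\xi)^6$. Hence $\mathbb Ef=\Pr(|U|>c)+O(w)$.

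For a large constant $C$ and small $w$, the centers $c=\theta\pm Cw$ give acceptance probabilities on opposite sides of $\rho$. Mix these two rules so that $\mathbb Ef=\rho$. An error relative to $\theta$ now requires $\big||u|-\theta\big|\le w(C+(1+\xi)^6)$, so (10) is $O(w^2)$. Taking $w$ to be a large multiple of $s^{-2}$ meets the time budget. ∎

### C.4 Proof of Theorem 6.4

*Step 1: Converse.* Use the transcript of Appendix B.1. Let $\mathsf P$ be its law when all means are zero, and $\mathsf P^{(p)}$ its law when coordinate $p$ is planted. Put $m_{ip}=\mathsf E[g_{ip}\mid\Pi]$.

Apply (4), Taylor's bound for $-\log(1+x)$, and $\mathsf Em_{ip}=0$. Then apply (3) at $\mathbf U=0$. This gives
$$
\frac1d\sum_p\operatorname{KL}(\mathsf P\|\mathsf P^{(p)})
\le\frac{b^2\nu^2}{2d(1-b\nu)^2}\sum_{i,p}\mathsf Em_{ip}^2
\le\frac{b^2}2+o(1).
$$
Under $\mathsf P$, the output equals an independent uniform coordinate with probability $1/d$. If the success probability is $c$, data processing gives $\operatorname{kl}(1/d\|c)\le b^2/2+o(1)$. Hence $c\le1-e^{-b^2/2}+o(1)$.

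*Step 2: Achievability.* Fix $0<l<b^2/2$ and $\eta>0$ with $l<b^2/2-b\eta$. Freeze a coordinate at the first grid time when $bY_t-b^2t/2\le-l$. At time $\lceil\log^2d\rceil$, output any survivor. Abort if the budget would be exceeded.

By Hoeffding's inequality and $N\log d=o(d)$, all $u_p$ lie within $\eta$ of their expectations with probability tending to one. Condition on such a dataset. For a null coordinate, the monitored process has drift at most $-(b^2/2-b\eta)$. At that extreme drift, its continuous hitting time has mean $l/(b^2/2-b\eta)<1$.

Hitting times on refining dyadic grids decrease to the continuous hitting time, and the first of them is integrable. Some fixed grid therefore gives a mean below $1$. By Chebyshev's inequality, the budget suffices with probability tending to one.

A Gaussian tail bound shows that each null coordinate survives with probability $e^{-\Omega(\log^2d)}=o(1/d)$. For the planted coordinate, the process has drift at least $b^2/2-b\eta$ and variance rate $b^2$. It ever reaches $-l$ with probability at most $e^{-l(1-2\eta/b)}$. Letting $\eta\to0$ and $l\uparrow b^2/2$ sufficiently slowly completes the proof. ∎
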